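# A Cost-Preserving Rounding Theorem for Capacitated Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spanning tree of a complete undirected graph with a root vertex is κ-capacitated if deleting the root leaves components of at most κ vertices. Hall and Magnanti described the convex hull of these trees for κ = 2. For every κ ≥ 2, we show that the set-partitioning relaxation is exact up to an increase in capacity that does not depend on the size of the graph: each of its points is a convex combination of K-capacitated trees, where $K=\kappa^{O(\log^*\kappa)}$. For arbitrary edge costs, a randomized algorithm finds a K-capacitated tree that costs no more than the best κ-capacitated tree, in expected time $2^{O(\kappa)}$ times a polynomial. The exponent $\log^*\kappa$ is optimal up to a constant factor. For every η > 0 and every sufficiently large fixed κ, the polyhedral statement is false, and the algorithmic task is NP-hard, at capacity $\kappa^{(1-\eta)\log^*\kappa}$. The same results hold for capacitated forests.

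## 1 Introduction

Let G = (V, E) be the complete undirected graph on V = {1, …, n}, with root vertex 1 and edge costs c. A spanning tree is *κ-capacitated* if each of its subtrees off the root has at most κ vertices. For κ = 2, finding a cheapest such tree is a matching problem, and Hall and Magnanti [12] proved that the associated polytope is the intersection of a spanning tree polytope and a matching polytope. For κ ≥ 3 the problem is NP-hard [22], and the known linear descriptions are partial [3].

Degree-bounded spanning trees are also NP-hard to find, yet they have a nearly exact polyhedral theory. Singh and Lau [24], improving on Goemans [10], showed that the natural relaxation can be rounded at no loss in cost if each degree bound is raised by one. We ask the same question for capacities. How far must the capacity be raised before we can match the optimal κ-capacitated cost? Is there any bound that depends on κ alone?

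We answer both questions. Let $\log^*\kappa$ be the number of times the binary logarithm must be applied to κ to reach a value of at most 1. Capacity $\kappa^{O(\log^*\kappa)}$ suffices to round the set-partitioning relaxation at no loss in cost, and for fixed κ the rounding takes expected polynomial time. Conversely, for large fixed κ, an exponent of $(1-\eta)\log^*\kappa$ is impossible for this relaxation and NP-hard to attain by any method. Thus the capacity needed is barely superpolynomial in κ. The positive result assumes nothing about the costs, and the hardness result holds even under the triangle inequality.

Earlier guarantees are of different kinds. For metric costs, one can keep the capacity and lose a constant factor in cost [2, 14]. If costs are ignored, confluent flow rounding turns a fractional routing into a tree while losing a factor O(log n) in capacity [6]. For a related node-capacitated design problem, there are algorithms that lose polylogarithmic factors in both cost and capacity [17]. The cost-preserving theorems of [5, 15, 24] bound the number of chosen edges in prescribed sets, whereas a capacity restricts sets of vertices that depend on the tree. We know of no earlier bound, independent of n, on the capacity needed to match the optimal cost, even for κ = 3.

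Several of our tools come from earlier work. We price degrees as Könemann and Ravi do [16], and we use the rounding theorem of Király, Lau and Singh [15]. One step starts from the randomized flow rounding studied by Chen, Rajaraman and Sundaram [7]. The iterated logarithm comes from repeated covering, as it does for the asymmetric k-center problem [21]. Our lower bound stacks set cover instances in layers, as does the hardness proof for that problem [8].

## 2 The κ-Capacitated Spanning Tree Polytope

Write $\bar V=V\setminus\{1\}$. Let δ(v) be the set of edges at v, let $\chi^A$ be the incidence vector of an edge set A, and put $x(A)=\sum_{e\in A}x_e$. Let $P_\kappa$ be the convex hull of the κ-capacitated spanning trees. We seek a tractable polytope between $P_\kappa$ and $P_K$, with K independent of n.

The literal extension of the theorem in [12] does not work. It would intersect the spanning tree polytope with the convex hull of the forests on $\bar V$ whose components have at most κ vertices. Take a complete binary tree of height h on $\bar V$. Give its edges weight 1/2, and join each leaf to the root with weight 1. This vector is the average of two spanning trees, in which every internal vertex is joined to its left or to its right child, respectively. On $\bar V$ it is also the average of two forests with components of at most three vertices, obtained from alternate levels of edges. However, every spanning tree in its support has a subtree with more than h vertices.

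We therefore use one variable for each possible subtree, as in column generation approaches to the problem (see [25]). A *branch* B is a tree on a set $V(B)\subseteq\bar V$ of at most κ vertices, together with one edge from V(B) to the root. Let $Q_\kappa$ be the set of vectors x for which some y satisfies

$$x=\sum_B y_B\,\chi^B, \tag{1}$$

$$\sum_{B:\,v\in V(B)}y_B=1,\qquad v\in\bar V, \tag{2}$$

$$y\ge 0. \tag{3}$$

Our main results are the following two theorems.

**Theorem 1** *There is an absolute constant A such that the following hold for all n and all κ ≥ 2, with $K=\kappa^{A\log^*\kappa}$.*

*(a) $P_\kappa\subseteq Q_\kappa\subseteq P_K$.*

*(b) Given any rational costs c, a randomized algorithm always returns a K-capacitated spanning tree of cost at most $\min\{c\cdot x:x\in Q_\kappa\}$. Its expected running time is $2^{O(\kappa)}$ times a polynomial in the input size.*

**Theorem 2** *For every η > 0 and every sufficiently large fixed κ, the following hold with $K=\lfloor\kappa^{(1-\eta)\log^*\kappa}\rfloor$.*

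*(a) $Q_\kappa\not\subseteq P_K$ for some n.*

*(b) Given costs c and a number β, it is NP-hard to distinguish instances that have a κ-capacitated tree of cost at most β from those that have no K-capacitated tree of cost at most β. This holds even if c satisfies the triangle inequality.*

## 3 Proof of Theorem 1

A κ-capacitated tree splits into branches, so $P_\kappa\subseteq Q_\kappa$. We may assume κ < n, since otherwise every spanning tree is κ-capacitated and $Q_\kappa$ is the spanning tree polytope.

Fix a rational solution (x, y) of (1) through (3) and rational costs c. We will construct a random K-capacitated tree T with

$$\Pr[c(T)\le c\cdot x]\ge 1/n. \tag{4}$$

This proves (a), because a vertex of $Q_\kappa$ outside $P_K$ could be separated from $P_K$ by some c.

Direct each branch toward the root. A branch *meets* a set $S\subseteq\bar V$ if it has a vertex in S. The *mass* m(S) is the sum of $y_B$ over the branches that meet S. By (2), singletons have mass 1, and

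$$|S|\le\kappa\, m(S),\qquad x(E)=n-1,\qquad x(\delta(v))\le\kappa\quad(v\in\bar V).$$

We use the following result twice.

**Rounding theorem** (Király, Lau and Singh [15]) *Suppose we are given a matroid with costs on its elements, and a family of subsets with integer lower and upper bounds, such that each element lies in at most q subsets. Let z be a point of the base polytope that satisfies the bounds. Then we can find in polynomial time a base that costs no more than z and violates each bound by at most 2q − 1.*

### A reference tree

**Lemma 1** *We can find in polynomial time prices $p_v\ge0$, with $p_1=0$, and a spanning tree $T_0$ with these properties:*

- *$T_0$ is a minimum spanning tree for the costs $c'_{uv}=c_{uv}+p_u+p_v$;*
- *every $v\in\bar V$ has degree at most 2κ + 8 in $T_0$;*
- *every v with $p_v>0$ has degree at least 2κ + 2 in $T_0$.*

**Proof** Minimize c·z over the spanning tree polytope subject to z(δ(v)) ≤ 2κ + 5 for $v\in\bar V$. The star at the root is feasible. Let z be optimal, and let p be the optimal multipliers of the degree constraints. By duality, z minimizes c′ over the entire spanning tree polytope, and z(δ(v)) = 2κ + 5 whenever $p_v>0$. Apply the rounding theorem with q = 2 and costs c′, using these equalities as lower bounds. Q.E.D.

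Put

$$\Gamma=c'\cdot x-c'(T_0).$$

This is the amount we may spend on changing $T_0$.

For a real number t, a *t-component* is a component of the graph $(V,\{e:c'_e\le t\})$. As t varies, these sets form a laminar family that includes all singletons. A *cell* is a maximal set among the members that avoid the root and have mass at most 2. The cells partition $\bar V$. Each has at most 2κ vertices and induces a subtree of $T_0$.

Let d(N) be the least c′-cost of an edge leaving the cell N. Give an arc a that leaves N the *reduced cost* $r(a)=c'_a-d(N)\ge0$. Arcs within a cell have reduced cost 0. Let r(B) be the total reduced cost of the arcs of B, and put

$$R=\sum_B y_B\,r(B).$$

**Lemma 2** *R ≤ 2Γ.*

**Proof** Give each arc the total y-weight of the branches that use it. For a t-component D, let $w_t(D)$ be the weight of the arcs that have their tail in D and c′-cost greater than t. The number of edges of $T_0$ with cost greater than t equals the number of t-components that avoid the root. Since x and $T_0$ both have total weight n − 1,

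$$\Gamma=\int_{-\infty}^{\infty}\Big(w_t(D_1)+\sum_{D\ne D_1}\big(w_t(D)-1\big)\Big)\,dt, \tag{5}$$

where D ranges over the t-components and $D_1$ is the one containing the root.

Every branch meeting $D\ne D_1$ has an arc leaving D, and this arc costs more than t. Hence $w_t(D)\ge m(D)\ge1$, so all terms in (5) are nonnegative. If $D=D_1$ or m(D) > 2, the term for D is at least $w_t(D)/2$.

Now let a leave the cell N, and let $d(N)\le t<c'_a$. The t-component of its tail properly contains N. By the maximality of N, it contains the root or has mass greater than 2. Thus the integrand in (5) is at least half the weight of the arcs with $d(N)\le t<c'_a$. Integrating gives Γ ≥ R/2. Q.E.D.

The tree T will consist of the edges of $T_0$ inside cells and one outgoing arc for each cell. The tree $T_0$ has the same form, and we call its arc out of N the *default arc* of N. This arc costs at least d(N). Therefore

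$$c'(T)\le c'(T_0)+\sum r(a), \tag{6}$$

where the sum is over the outgoing arcs of T that are not default arcs.

### Installing overlapping branches

The branches we select may overlap. The next lemma extracts small subtrees from their union. We prove it at the end of the section.

**Lemma 3** *Let C ≥ 16 be an integer. In a directed multigraph on $W\cup\{\rho\}$, suppose each $w\in W$ has a given path to ρ with at most C arcs, and each vertex of W lies on at most C of these paths. Then the union of the paths contains a spanning tree directed toward ρ in which every subtree off ρ has at most $C^{15}$ vertices. It can be found in expected time polynomial in C and the size of the graph.*

Set $\ell=256\kappa^3$ and C = ℓκ. Call a family of branches *sparse* if no cell is met by more than ℓ of them.

We grow T from the root. A cell is *attached* once it has an outgoing arc, and these arcs always lead to the root through attached cells.

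To *install* a sparse family, let W be the set of unattached cells that it meets. Contract every cell, and merge the root and all attached cells into one vertex ρ. From each cell of W, follow a branch of the family until it reaches ρ, and erase cycles. These paths have at most κ arcs, and at most ℓκ of them use any cell of W. Lemma 3 now attaches all cells of W using arcs of the family.

At most C of these arcs enter any previously attached cell. Hence an installation multiplies the maximum number of cells in a subtree off the root, initially taken to be 1, by at most $1+C^{16}$.

To *sample at rate θ*, select each branch independently with probability $\min\{1,\theta y_B\}$. Then discard all selected branches that meet a cell met by more than ℓ selected branches. The surviving family is sparse. For every fixed set S,

$$\Pr[\text{no surviving branch meets }S]\le e^{-\theta m(S)}+2\kappa\theta/\ell. \tag{7}$$

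The first term bounds the probability that no branch meeting S is selected. For the second, condition on B being the first selected branch meeting S, in some fixed order. The expected number of other selected branches at any cell is at most 2θ. Apply Markov's inequality to each of the at most κ cells met by B.

### The construction

Define $a_1=2^{10}$ and $a_{j+1}=2^{\sqrt{a_j}}$. All samples below are independent.

1. Sample at rate 1/8 and install the surviving family.
2. From each unattached cell N, follow default arcs up to, but not including, the root or the first cell attached in Step 1. Call the union of the cells traversed the *trail* of N. If the trail has mass less than 64, attach N by its default arc.
3. For j = 1, 2, …, as long as $a_j<16\kappa$, sample at rate $\sqrt{a_j}$ and install the surviving family.
4. Choose a vertex $v_N$ in each cell N that is still unattached. Select a branch through each $v_N$, as described next, and install this family.

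Step 2 is well defined, because a cell on the trail of N has a trail contained in that of N.

In Step 4, use the partition matroid whose bases contain one pair (N, B), with $v_N\in V(B)$ and $y_B>0$, for each unattached N. Give this pair value $y_B$ and cost r(B). By (2), the values lie in the base polytope. For any cell N′, the pairs whose branch meets N′ have total value at most κ·m(N′) ≤ 2κ. Each pair occurs in at most κ of these constraints. The rounding theorem gives a family that meets each cell at most 4κ ≤ ℓ times and has reduced cost at most

$$\sum_{N\text{ unattached}}\ \sum_{B:\,v_N\in V(B)}y_B\,r(B). \tag{8}$$

After Step 4 every cell is attached, so T is a spanning tree.

**Claim 1** *Every subtree of T off the root has $\kappa^{O(\log^*\kappa)}$ vertices.*

**Proof** Since $a_{j+2}\ge2^{a_j}$, there are $O(\log^*\kappa)$ installations. Each multiplies the size by $\kappa^{O(1)}$, and cells have at most 2κ vertices. It remains to show that Step 2 also multiplies the size by $\kappa^{O(1)}$.

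At most b = 2κ(2κ + 8) default arcs enter a cell. The cells attached in Step 2 form trees, of which at most b hang from any cell attached in Step 1. Consider one of these trees, and let μ(N) < 64 be the mass of the trail of its cell N.

Call a descendant N′ of N, possibly N itself, *close* if μ(N′) < μ(N) + 1/2. The branches through a vertex of N′ have total weight 1. If N′ is close, more than half of this weight belongs to branches that meet the trail of N. Those branches have total weight less than 64 and at most κ vertices each. Hence N has at most 128κ close descendants.

Every other descendant of N lies in the subtree of one of at most 128κb children of close cells, each of which has μ ≥ μ(N) + 1/2. We can repeat this argument at most 128 times before μ reaches 64. The tree therefore has at most $(256\kappa b)^{128}=\kappa^{O(1)}$ cells. Q.E.D.

**Claim 2** *$\mathbb E\,c'(T)\le c'(T_0)+\Gamma/2$, and each edge of $T_0$ belongs to T with probability at least 1/2.*

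**Proof** Suppose N is unattached after Step 2. Then its default path has an initial segment of mass at least 64, and the family of Step 1 misses the shortest such segment. This segment is fixed in advance. By (7), the probability of this event is at most

$$e^{-8}+\frac1{1024\kappa^2}\le\frac1{a_1}.$$

Round j of Step 3 has rate $\theta=\sqrt{a_j}$, with $32\le\theta\le4\sqrt\kappa$. By (7), a given cell is unattached after this round with probability at most

$$e^{-\theta}+\frac1{32\kappa}\le\max\Big\{\frac1{a_{j+1}},\frac1{16\kappa}\Big\}.$$

Thus a cell is unattached at the start of round j with probability at most $1/a_j$. It is unattached at the start of Step 4 with probability at most 1/(16κ).

We now bound the expected sum in (6).

- Step 1 contributes at most R/8, and Step 2 contributes nothing.
- Round j uses an arc of B only if B is selected and the cell of its tail is still unattached. These events are independent, so the round contributes at most $R\sqrt{a_j}/a_j$. The sum over j is at most R/16.
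- By (8), Step 4 contributes at most κR/(16κ) = R/16.

The total is at most R/4, which is at most Γ/2 by Lemma 2.

Edges of $T_0$ inside cells always belong to T. Every other edge of $T_0$ is the default arc of some cell. That cell is attached in Step 1 with probability at most 2/8, since its mass is at most 2. So it is attached in Step 2 with probability at least $1-1/4-2^{-10}\ge1/2$. Q.E.D.

Put $\Pi=\sum_vp_v$. By Lemma 1 and Claim 2, each vertex with positive price has expected degree at least κ + 1 in T, while its degree in x is at most κ. Consequently,

$$\mathbb E\,c(T)\le c'(T_0)+\Gamma/2-(\kappa+1)\Pi,\qquad c\cdot x\ge c'(T_0)+\Gamma-\kappa\Pi.$$

The random variable $Y=c(T)-c'(T_0)+n\Pi$ is nonnegative, because $T_0$ is a minimum spanning tree for c′. The first inequality gives

$$\mathbb E\,Y\le(1-1/n)\big(\Gamma+(n-\kappa)\Pi\big).$$

By Markov's inequality, Y ≤ Γ + (n − κ)Π with probability at least 1/n. In that event, the second inequality gives c(T) ≤ c·x. This proves (4).

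For part (b), we first optimize over (1) through (3). Separation in the dual asks for a branch minimizing $c(B)-\sum_{v\in V(B)}u_v$, for given numbers $u_v$. Color-coding [1] solves this problem in time $2^{O(\kappa)}$ times a polynomial. For each coloring in a perfect hash family, dynamic programming finds the best tree with a given top vertex and a given set of distinct colors. The ellipsoid method [11] then gives an optimal y with polynomial support.

We repeat the construction until c(T) ≤ c·x. By (4), the expected number of trials is at most n. Theorem 1 will therefore follow from Lemma 3.

### Proof of Lemma 3

Delete the arcs that lie on none of the given paths. Every vertex of W then has in-degree and out-degree at most C. We build two trees directed toward ρ and combine them.

The first tree, $F_1$, consists of shortest paths to ρ. Its depth is at most C, so each of its subtrees off ρ has at most $C^C$ vertices.

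For the second, send one unit of flow along each given path and cancel directed cycles. This leaves an acyclic flow f. The outflow f(w) of a vertex w is one more than its inflow, and 1 ≤ f(w) ≤ C. Let each w independently choose an outgoing arc a with probability $f_a/f(w)$. The chosen arcs form a tree $F_2$.

For $J\subseteq W$, let D(J) consist of J and its descendants in $F_2$. With $\lambda=C^{-2}$, we claim that

$$\mathbb E\,e^{\lambda|D(J)|/2}\le2^{|J|}. \tag{9}$$

Reveal the choices in an order in which the head of each flow-carrying arc precedes its tail. Let X be the set of revealed vertices that belong to D(J), and define

$$\Psi=\exp\big(\lambda|X|/2+\lambda\cdot(\text{flow from unrevealed vertices into }X)\big).$$

Initially Ψ = 1, and finally $\Psi=e^{\lambda|D(J)|/2}$. Suppose the next vertex w sends flow g into X. Revealing it multiplies Ψ by $e^{-\lambda g}$. If w joins X, there is a further factor

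$$e^{\lambda f(w)-\lambda/2}\le1+\lambda f(w)\le2,$$

where we used $\ln(1+z)\ge z-z^2/2$ and $\lambda f(w)^2\le1$. A vertex outside J joins with probability g/f(w), so its expected factor is at most $e^{-\lambda g}(1+\lambda g)\le1$. A vertex in J has factor at most 2. This proves (9).

Put $s=C^4$, and call w *heavy* if |D({w})| ≥ s. Equivalently, at least s members of D({w}) lie within s − 1 arcs of w in $F_2$. Call a subtree of $F_1$ off ρ *bad* if it contains at least $s^2$ heavy vertices.

A bad subtree contains a set J of s heavy vertices whose depths in $F_2$ agree modulo s. Their sets of descendants within s − 1 arcs are disjoint, so $|D(J)|\ge s^2$. By (9) and a union bound over J, a given subtree is bad with probability at most

$$\big(2C^Ce^{-C^2/2}\big)^s\le e^{-C^2s/4}.$$

This event depends only on the choices of vertices that can reach the subtree in fewer than s arcs. There are at most $C^{C+s}$ such vertices, and each is involved in at most $C^s$ events. Each event therefore shares variables with at most $C^{3s}$ events, counting itself. For C ≥ 16,

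$$e\cdot C^{3s}\cdot e^{-C^2s/4}\le1.$$

By the Lovász local lemma, there is a choice with no bad subtree. The resampling algorithm of Moser and Tardos [19] finds one in expected polynomial time.

Let H be the set of vertices of W on the $F_1$-paths that start at heavy vertices. Give the vertices of H their $F_1$-arcs, and all other vertices their $F_2$-arcs. A path now follows $F_2$ until it reaches H or ρ, and follows $F_1$ from then on. So the result is a tree.

A vertex outside H is not heavy, and its new subtree is contained in its $F_2$-subtree. It thus has fewer than s vertices. Now consider a subtree off ρ whose top vertex is in H. Its vertices in H lie in a single subtree of $F_1$, so there are at most $Cs^2$ of them. Each has at most C children outside H. The subtree therefore has at most

$$Cs^2(1+Cs)\le C^{15}$$

vertices. This proves Lemma 3 and completes the proof of Theorem 1. Q.E.D.

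## 4 Proof of Theorem 2

Both parts use the same layered graph, built from copies of a set cover instance.

A *gadget* consists of a finite set X, an indexed family $\mathcal S$ of subsets covering X, a map $\gamma:\mathcal S\to Z$ to a set whose size divides |X|, and a budget τ > 0. It has *width* w if every set in $\mathcal S$ and every preimage $\gamma^{-1}(z)$ has size at most w.

The gadget is *t-robust* if the following holds for every s with 10 ≤ s ≤ t:

> Whenever $U\subseteq Z$ has |U| ≥ |Z|/s and $O\subseteq\mathcal S$ has |O| ≤ sτ, at least $2^{-s^4}|X|$ elements of X lie only in sets from $\gamma^{-1}(U)\setminus O$.

Given a gadget and positive integers L and Δ, construct a graph as follows. Level 0 consists of |Z| *element vertices*, each joined to the root. For i = 1, …, L, divide the element vertices of level i − 1 into blocks of size |Z|, and identify each block with Z. For each block, level i contains Δ copies of the gadget. A copy has an element vertex for every member of X and a *set vertex* for every $S\in\mathcal S$. We join S to its elements in that copy, to the vertex γ(S) of the block, and to the root. Call all these edges *allowed*, and let $m_i$ be the number of copies at level i.

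The root has rank 0. At level i, set vertices have rank 2i and element vertices have rank 2i + 1. Put Λ = Lτ + 1. An edge of the complete graph costs Λ times the larger rank of its ends, plus a surcharge. The surcharge is

- $1/m_i$ on the root edge of a set vertex at level i;
- 0 on every other allowed edge;
- Λ on every edge that is not allowed.

Finally, let $\beta=\Lambda\sum_v\operatorname{rank}(v)+L\tau$.

**Lemma 4** *Suppose the gadget has width w and $\kappa\ge3\Delta w^2$.*

*(i) If at most τ sets cover X, then some κ-capacitated tree costs at most β.*

*(ii) If every element lies in exactly 1/ω sets and $\omega|\mathcal S|\le\tau$, then some $x\in Q_\kappa$ has c·x ≤ β.*

**Proof** For (i), in each copy join the sets of the cover to the root, and join each element to one of these sets. Join every other set S to γ(S). Each vertex has a parent of lower rank, and the surcharges total at most Lτ. A subtree has at most $1+w+\Delta w^2\le\kappa$ vertices.

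For (ii), associate two branches with each set vertex S. The first consists of S, its root edge and its elements, and has weight $\omega^2$. The second also includes all set vertices of the next level adjacent to these elements, and has weight ω(1 − ω). Similarly, a vertex of level 0 forms a branch alone with weight ω, and with its neighbors at level 1 with weight 1 − ω. Weights are added when branches coincide.

Every element vertex has total weight 1. Every set vertex has weight ω as a top vertex and 1 − ω as a leaf. Hence (2) holds, and the bounds on size and cost are as in (i). Q.E.D.

Define $s_0=64L$ and $s_i=2^{s_{i-1}^9}$, and put $t=s_L$.

**Lemma 5** *If the gadget is t-robust, then every spanning tree of cost at most β has a subtree off the root with at least $\Delta^L/t$ vertices.*

**Proof** The edge from v to its parent costs at least Λ·rank(v). It costs at least Λ more if it is not allowed or if the parent has higher rank. Since Λ > Lτ, every parent edge is allowed and leads to a lower rank. Moreover, the surcharges total at most Lτ.

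Call an element vertex *deep* if its path to the root contains a vertex of level 0. We show by induction that at least a fraction $1/s_i$ of the element vertices at level i are deep. This is clear for i = 0.

Let i ≥ 1, write $s=s_{i-1}$, and choose a uniformly random copy at level i. Let U be the set of deep vertices in its block, and let O be the family of its sets that are joined to the root. By induction, $\mathbb E|U|\ge|Z|/s$, so |U| ≥ |Z|/(2s) with probability at least 1/(2s). The bound on surcharges gives $\mathbb E|O|\le L\tau$, so |O| > 4Lsτ with probability at most 1/(4s).

Thus, with probability at least 1/(4s), we can apply robustness with the parameter $4Ls\le s^2\le t$. An element that lies only in sets from $\gamma^{-1}(U)\setminus O$ has its grandparent in U, and so is deep. The deep fraction at level i is therefore at least

$$2^{-s^8}/(4s)\ge2^{-s^9}=1/s_i.$$

Level L has at least $|Z|\Delta^L$ element vertices. At least a fraction 1/t of them lie in the |Z| subtrees headed by level 0. Q.E.D.

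### Choice of parameters

Both gadgets below have width $w\le2^{t^{O(1)}}$. We may assume η < 1. Given a large κ, take

$$L=\lfloor(1-\eta/2)\log^*\kappa\rfloor,\qquad\Delta=\big\lfloor\kappa/(3\log_2^2\kappa)\big\rfloor.$$

The numbers $v_i=18s_i^9$ satisfy $v_i=18\cdot2^{v_{i-1}/2}\le2^{v_{i-1}}$. It follows that $\log^*t$ and $\log^*w$ are at most L + o(L). For large κ, this gives $t,w\le\log_2\kappa$. Hence

$$3\Delta w^2\le\kappa\qquad\text{and}\qquad\Delta^L/t>\kappa^{(1-\eta)\log^*\kappa}. \tag{10}$$

### Part (a)

We use the standard linear-algebra example for the set cover relaxation [26]. Let d = 2t + 1 and $X=\mathbb F_2^d\setminus\{0\}$. For each nonzero vector a, include the set $\{\xi:a\cdot\xi=1\}$. Let Z be a single point and τ = 2. The width is at most $2^d$, and Lemma 4(ii) applies with $\omega=2^{1-d}$.

For 10 ≤ s ≤ t, any family of at most 2s sets leaves at least $2^{d-2s}-1\ge2^{-s^4}|X|$ elements uncovered. So the gadget is t-robust. By Lemmas 4 and 5 and (10), some point of $Q_\kappa$ costs at most β, while every point of $P_K$ costs more.

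### Part (b)

An instance of *label cover* has a regular bipartite graph whose two sides are copies of a set Z, an alphabet Σ, and a map $f_e:\Sigma\to\Sigma$ for each edge e. A labeling of the vertices satisfies e = uv, with u on the left, if $f_e$ sends the label of u to the label of v. We need two known facts, valid for each fixed 0 < ε < 1/2.

- It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction ε can be, even when the degree and |Σ| are $\varepsilon^{-O(1)}$ [4, 9, 23]. The instances in [9] have sides of unequal size. Replacing vertices by copies equalizes them without changing the optimal fraction.
- For every Z, one can construct in polynomial time permutations $\pi_1,\dots,\pi_k$ of Z, with $k=\varepsilon^{-O(1)}$, whose average has operator norm at most ε on functions of mean zero. They are obtained by decomposing a power of a constant-degree expander into permutations [13].

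Take $\varepsilon=t^{-8}/100$. We apply the set cover reduction of Lund and Yannakakis [18] to k copies of the instance. The permutations play a role similar to that of expanders in fortification [20].

The elements of the gadget are the triples (j, e, ξ), where 1 ≤ j ≤ k, e is an edge, and $\xi\in\{0,1\}^\Sigma$. There are two kinds of sets.

- For a left vertex u and a label a, the set S(j, u, a) contains the triples (j, e, ξ) with e incident to u and $\xi_{f_e(a)}=1$. Its γ-value is u.
- For a right vertex v and a label b, the set S(j, v, b) contains the triples (j, e, ξ) with e incident to v and $\xi_b=0$. Its γ-value is $\pi_j(v)$.

Let τ = 2k|Z|. The width is $2^{t^{O(1)}}$, and |X|/|Z| is an integer bounded in terms of κ. If a labeling satisfies all edges, its labels select τ sets that cover X.

**Claim 3** *If no labeling satisfies more than a fraction ε of the edges, then the gadget is t-robust.*

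**Proof** Take s, U and O as in the definition, and choose j and e = uv uniformly at random. The function $v\mapsto\Pr_j[\pi_j(v)\in U]$ is within ε of the constant |U|/|Z| in root mean square. Since the graph is regular,

$$\Pr[u\in U\text{ and }\pi_j(v)\in U]\ge s^{-2}-\varepsilon.$$

For each j, the family O assigns a list of labels to each vertex. The lists at u and v have expected total length |O|/(k|Z|) ≤ 2s. Their total length thus exceeds $8s^3$ with probability at most $1/(4s^2)$.

Call (j, e) *consistent* if $f_e$ maps some label listed at u to one listed at v. Let each vertex with a nonempty list choose a label from it at random. A consistent pair of total length at most $8s^3$ is then satisfied with probability at least $1/(16s^6)$. Such pairs therefore form a fraction at most $16s^6\varepsilon$.

It follows that a fraction at least

$$s^{-2}-\varepsilon-\tfrac14s^{-2}-16s^6\varepsilon\ge\tfrac12s^{-2}$$

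of the pairs (j, e) are inconsistent, have total length at most $8s^3$, and satisfy $u,\pi_j(v)\in U$.

For such a pair, require ξ to be 0 on the image of the list at u and 1 on the list at v. These requirements are compatible, and a fraction at least $2^{-8s^3}$ of all ξ meet them. Each resulting element lies only in sets from $\gamma^{-1}(U)\setminus O$. Finally, $2^{-8s^3}/(2s^2)\ge2^{-s^4}$ for s ≥ 10. Q.E.D.

For fixed κ, the layered graph has O(|Z|) vertices and can be built in polynomial time. A satisfiable instance gives a κ-capacitated tree of cost at most β, by Lemma 4(i). In the other case, Claim 3, Lemma 5 and (10) show that no K-capacitated tree costs at most β.

To obtain the triangle inequality, add the largest edge cost to every edge. This changes the cost of all spanning trees by the same amount, and we adjust β accordingly. Theorem 2 follows. Q.E.D.

## 5 The κ-Capacitated Forest Polytope

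Hall and Magnanti also considered *κ-capacitated forests*, which arise from κ-capacitated trees by deleting root edges. Let $P^*_\kappa$ be their convex hull. Let $Q^*_\kappa$ consist of the nonnegative vectors obtained from points of $Q_\kappa$ by lowering coordinates of root edges.

Given costs c, form $c^-$ by replacing each root-edge cost $c_{1v}$ with $\min\{c_{1v},0\}$. The minimum of c over $Q^*_\kappa$ equals the minimum of $c^-$ over $Q_\kappa$. Also, deleting the root edges of positive cost from a tree T leaves a forest of cost $c^-(T)$. So both parts of Theorem 1 carry over.

For the lower bounds, subtract a constant from all costs in Section 4 so that they become negative. Restoring a deleted root edge then lowers the cost, so every cheapest capacitated forest is a spanning tree. We have obtained the following result.

**Theorem 3** *Theorems 1 and 2, apart from the statement about the triangle inequality, hold with capacitated forests in place of capacitated trees and with $P^*$ and $Q^*$ in place of P and Q.*

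## 6 Concluding Remarks

Our bounds are asymptotic. The constant A in Theorem 1 is large, and Theorem 2 applies only to very large κ. We do not know whether the true exponent is $(1+o(1))\log^*\kappa$. For κ = 2, the description in [12] needs no increase in capacity. It would be interesting to find the least K for which a tractable polytope lies between $P_3$ and $P_K$.

The algorithm runs in expected polynomial time when κ = O(log n). Its exponential dependence on κ comes only from solving the relaxation, since the rounding is polynomial in κ and the size of the given solution. We leave open how much capacity is needed when the entire running time must be polynomial in both n and κ.
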